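# Cyclic-Proof Search with Theory Cuts as Software Model-Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsukada and Unno showed that software model-checkers can be read as search strategies for cyclic proofs. This paper proves a converse for proofs whose cuts are formulas of the background theory. Throughout, proofs may not introduce auxiliary fixed-point definitions.

For each $k$, a fixed template turns a safety problem into one system of constrained Horn clauses. This system has a definable solution whenever the problem has a theory-cut proof with at most $k$ fixed-point atoms per sequent. Conversely, every definable solution yields a theory-cut proof whose number of atoms per sequent is linear in $k$. For programs that can restart at any time, arbitrary first-order cuts reduce to theory cuts, so the converse covers them too.

The parameter $k$ cannot be bounded. Over every expansion of Presburger arithmetic that does not define multiplication, following $k+1$ traces at once proves more while programs safe than following $k$, even with arbitrary cuts. The same construction separates cyclic proofs from explicit (co)induction over Presburger arithmetic.

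## 1 Introduction

A *software model-checker* establishes safety by finding an inductive invariant, so its power is limited by what its assertion language can express. Tsukada and Unno [22] recast predicate abstraction, lazy abstraction and property-directed reachability as searches for a *cyclic proof* [7] of the sequent $\iota(x)\vdash(\nu S)(x)$. Here $\iota$ describes the initial states and $\nu S$ the safe states. They expected this connection to help cyclic provers find cut formulas. They also asked whether ideas such as the global trace condition could benefit model-checking.

Every sequent built by their strategies contains at most one occurrence of $\nu S$. General cyclic proofs may contain several, and this matters even for a single while program:

```
read a, n, y
z := y;  repeat n times z := z - a;  assume z = 0
z := y;  repeat n times z := z - a;  assert z = 0
```

Between the two loops, an invariant must say that $y=a\cdot\max(n,0)$, which linear arithmetic cannot express. A cyclic proof can instead duplicate the goal, move one copy to the second loop, and run both copies side by side. It needs only linear cut formulas.

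Searching for such proofs looks quite different from model-checking. One must choose a proof graph of unbounded size, decide when to duplicate, unfold and discard atoms, and satisfy the global trace condition. We show that all these choices can be handed to a solver for *constrained Horn clauses* (CHCs), a standard input format of software model-checkers [6].

We work in the calculus of [22], with $\nu S$ as the only fixed-point predicate. A *theory cut* is a cut whose formula does not mention $\nu S$. Our results are as follows.

- **Proof search with theory cuts is CHC solving** (Theorem 4.3). For each safety problem $P$ and each $k\ge1$, we construct a CHC system $\mathcal H_k(P)$ that is satisfiable exactly when $P$ is safe. Every theory-cut proof with at most $k$ atoms $\nu S$ per sequent gives a definable solution, whatever the size of its graph. Every definable solution gives a theory-cut proof, with a bound linear in $k$. This holds over any background structure, and also for non-linear CHCs, which [22] leaves outside its framework.

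- **Restarts reduce arbitrary cuts to theory cuts** (Theorem 5.3). Let $P^{\circlearrowleft}$ be $P$ with a transition from every state to every initial state. Then $P^{\circlearrowleft}$ has a cyclic proof with arbitrary cuts if and only if $P$ has a theory-cut proof.

- **The hierarchy is strict unless multiplication is definable** (Theorem 6.7 and Corollary 6.8). Consider while programs over an expansion of $(\mathbb Z,+,<)$. If multiplication is definable, one atom per sequent always suffices. Otherwise, for every $k\ge1$, some program has a theory-cut proof with $k+1$ atoms per sequent but no proof that follows only $k$ traces at a time. The lower bound allows arbitrary cuts.

The last result also shows that the Brotherston–Simpson equivalence between cyclic proofs and explicit induction fails over Presburger arithmetic (Corollary 6.9). The equivalence holds over Peano arithmetic [2, 21], and the counterexample of Berardi and Tatsuta [3] disappears once an order is available.

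The main obstacle to the reduction is that the global trace condition is a liveness condition. Counters can turn it into a safety condition, but their bounds depend on the size of the unknown proof. We use spare copies of the goal atom as counters instead. A safe state survives any number of unfoldings, so the clauses need not mention a bound.

*Organization of this paper.* Section 2 fixes the setting. Section 3 translates between proofs and an intermediate notion, certificates. Section 4 constructs the Horn clauses, Section 5 treats arbitrary cuts, and Section 6 proves the hierarchy theorem. Section 7 discusses related work and Section 8 concludes.

## 2 Background

### 2.1 Safety problems

Fix a first-order structure $\mathfrak M$ with at least two elements and a constant for each element. Its first-order formulas are called *theory formulas*, and the sets they define are *definable*. Finite tags and sequences of bounded length are coded by tuples.

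A *system* $P$ of *degree* $r\ge1$ consists of theory formulas $\iota(x)$, $\alpha(x)$ and $\tau(x,y_1,\dots,y_r)$. The variables range over a state space $D=\mathfrak M^n$, and we assume that $\iota$ is satisfiable. Let $\nu S$ be the greatest fixed point of

$$\delta[S](x)\;:=\;\alpha(x)\wedge\forall\vec y.\,\big(\neg\tau(x,\vec y)\vee S(y_1)\vee\dots\vee S(y_r)\big).$$

The *goal* of $P$ is $\iota(x)\vdash(\nu S)(x)$, and $P$ is *safe* if its goal is valid. An *invariant* is a set $X$ with $\iota\subseteq X\subseteq\delta[X]$.

For $r=1$, this is the safety problem for while programs studied in [22]. In general, $P$ is safe exactly when the clauses

$$\neg\alpha(x)\Rightarrow U(x),\qquad \tau(x,\vec y)\wedge\bigwedge_i U(y_i)\Rightarrow U(x),\qquad \iota(x)\wedge U(x)\Rightarrow\bot \tag{1}$$

have a *solution*, that is, an interpretation of $U$ making them true in $\mathfrak M$. Any finite CHC system can be put in this form by tagging its predicates and repeating body atoms.

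Let $V=D\cup\{\mathsf{err}\}$, where $\mathsf{err}$ is a new element. A *reply* to $a\in D$ is a tuple $c\in V^r$ such that either $\tau(a,c)$ holds, or $\alpha(a)$ fails and $c=(\mathsf{err},\dots,\mathsf{err})$. Define

$$U_0=\{\mathsf{err}\},\qquad U_{n+1}=U_n\cup\{a\in D\mid a\text{ has a reply in }U_n^{\,r}\}.$$

Each $U_n$ is definable, and $\bigcup_nU_n=V\setminus\nu S$. Elements of this union are *unsafe*, and the others are *safe*. The *rank* of an unsafe $a$ is the least $n$ with $a\in U_n$.

A system is *total* if every state has a reply, or equivalently if $\delta[\emptyset]=\emptyset$.

### 2.2 Cyclic proofs and their width

We use the rules of [22, Appendix A]. They are those of the classical first-order sequent calculus with equality, including the structural rules, (Cut) and (Subst), together with

$$\frac{\Gamma,\delta[\nu S](t)\vdash\Delta}{\Gamma,(\nu S)(t)\vdash\Delta}\;(\nu\text{-L})\qquad\qquad\frac{\Gamma\vdash\Delta,\delta[\nu S](t)}{\Gamma\vdash\Delta,(\nu S)(t)}\;(\nu\text{-R}).$$

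A sequent is also an axiom if its theory formulas alone form a sequent valid in $\mathfrak M$.

A *pre-proof* is a finite derivation in which each non-axiom leaf is linked to an internal node with the same sequent. Identifying each such leaf with its target gives a finite graph.

An occurrence of $\nu S$ in a premise has at most one *parent* in the conclusion. Occurrences in a cut formula have none. Those created by unfolding have the unfolded atom as their parent. Every other occurrence has the corresponding occurrence of the conclusion as its parent.

A *trace* along a path is a sequence of occurrences, each the parent of the next. It *progresses* when it passes through the principal atom of ($\nu$-R). A *proof* is a pre-proof satisfying the *global trace condition*: every infinite path has a tail with an infinitely progressing trace. Allowing tails follows [7] and only strengthens our lower bounds.

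**Definition 2.1.** A proof has *width at most $k$* if one can mark at most $k$ occurrences of $\nu S$ in each sequent so that traces of marked occurrences already satisfy the global trace condition. It is *$k$-ary* if each sequent contains at most $k$ occurrences of $\nu S$. It is a *theory-cut proof* if all its cut formulas are theory formulas.

A $k$-ary proof has width at most $k$. A proof of width $k$ may contain any number of unmarked occurrences, under any quantifiers.

For comparison, *Park's scheme* consists of the axioms

$$\forall x.\,\big(F(x)\Rightarrow\delta[F](x)\big)\;\vdash\;\forall x.\,\big(F(x)\Rightarrow(\nu S)(x)\big),$$

where $F$ may contain parameters and $\nu S$. A *proof by coinduction* is a finite derivation that has no links and may use these axioms.

## 3 Cyclic Proofs as Certificates

### 3.1 Schemes and certificates

We separate the trace structure of a proof from its formulas.

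**Definition 3.1 (Scheme).** A *scheme* is a finite directed multigraph in which each node $v$ has a finite set $H_v$ of *heads*. Each edge $e:v\to w$ carries a partial function

$$H_w\rightharpoonup H_v\times\{0,\dots,r\},\qquad j\mapsto(p_e(j),m_e(j)).$$

If the function is undefined at $j$, then $j$ is an *orphan*. Otherwise $p_e(j)$ is its *parent*. If $m_e(j)>0$, we say that $j$ is *advanced* and that $e$ *unfolds* $p_e(j)$.

Traces are chains of parents and children, and they progress at advanced heads. A scheme is *valid* if every infinite path has a tail with an infinitely progressing trace. It is *closed* if it has no orphans. Its *width* is $\max_v|H_v|$.

**Definition 3.2 (Certificate).** A *certificate* for $P$ is a valid scheme with a definable set $I_v\subseteq V^{H_v}$ of *positions* at each node, subject to the following condition.

> **Step condition.** Let $a\in I_v$. For every $h$ with $a_h\ne\mathsf{err}$, let $(c_{h,1},\dots,c_{h,r})$ be any reply to $a_h$. Put $c_{h,0}=a_h$ for all $h$. Then there are an edge $e:v\to w$ and a position $b\in I_w$ such that, for every non-orphan $j$, the value $c_{p_e(j),m_e(j)}$ is defined and equals $b_j$.

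A certificate is *nonempty* if it has a position. It is *initialized* if some node $v_0$ with at least one head contains $(a,\dots,a)$ for every initial state $a$.

The edge supplied by the step condition never unfolds a head with value $\mathsf{err}$. Orphans, which model atoms introduced by cuts, are not constrained by the previous position.

A certificate remains a certificate when its empty nodes are deleted, or when it is restricted to the nodes reachable from a given node.

**Lemma 3.3.** *Every position of a closed certificate has a safe entry. This holds even if the sets $I_v$ are not definable.*

*Proof.* Suppose that all entries of a position are unsafe. Answer each entry other than $\mathsf{err}$ by a reply whose components have smaller rank. Since there are no orphans, the next position again has only unsafe entries. Repeating this gives an infinite path. Along each trace the rank never increases, and it drops whenever the trace progresses. This contradicts validity. ∎

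### 3.2 From proofs to certificates

**Lemma 3.4.**

1. *If the goal of $P$ has a $k$-ary theory-cut proof, then $P$ has a closed initialized certificate of width at most $k$.*
2. *If $P$ is total and its goal has a proof of width at most $k$, then $P$ has a nonempty certificate of width at most $k$. The proof may also use any axioms that are valid in $\mathfrak M$ when $\nu S$ is interpreted as $\emptyset$.*

*Proof.* Call an occurrence of $\nu S$ *exposed* if it is on the right of $\vdash$ and lies under no connectives other than $\wedge$, $\vee$ and $\forall$. The principal atom of ($\nu$-R) is exposed, and children of exposed occurrences are exposed.

In case (2), we may therefore unmark all occurrences that are not exposed. In case (1), every occurrence descends from the one in the goal, so all are exposed, and we mark them all.

*The scheme.* Take the proof graph, with the marked occurrences as heads. A head whose parent is marked keeps that parent. It has $m_e=i$ if it is the $i$-th occurrence created by ($\nu$-R), and $m_e=0$ otherwise. The remaining heads are orphans. This scheme is valid, and it is closed in case (1).

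*The positions.* A *reading* of a sequent interprets each occurrence of $\nu S$ separately as a subset of $D$. The reading of $a\in V^{H_v}$ interprets head $h$ as $D\setminus\{a_h\}$ and every unmarked occurrence as $\emptyset$. Let $I_v$ consist of those $a$ under whose reading some valuation falsifies the sequent at $v$. This set is definable. The root has a position, and in case (1) it contains every initial state.

A false sequent stays false when the interpretation of an exposed occurrence shrinks to $\emptyset$. Hence axioms have no positions.

*The step condition.* Take $a\in I_v$, a falsifying valuation, and replies. Read each occurrence in a premise as its parent is read, or as $\emptyset$ if it has no parent. There is one exception: if ($\nu$-R) unfolds a head $h$, read the $i$-th new occurrence as $D\setminus\{c_{h,i}\}$. Some valuation then falsifies some premise:

- For first-order and structural rules, this is the usual soundness argument. A cut formula is read in the same way in both premises.
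- If ($\nu$-R) unfolds a head $h$, then $(\nu S)(t)$ is false under $D\setminus\{a_h\}$. So $t$ has value $a_h\ne\mathsf{err}$, and the reply to $a_h$ falsifies the unfolded formula.
- If ($\nu$-R) unfolds an unmarked atom, we are in case (2). The unfolded formula is false because $\delta[\emptyset]=\emptyset$.
- The rule cannot be ($\nu$-L), since its principal atom is read as $\emptyset$ and would make the sequent true.

It remains to turn the reading of this premise into the reading of a tuple $b$. Non-orphan heads already have the required interpretations. An unmarked occurrence is either read as $\emptyset$ or is the child of a head, hence exposed. In the latter case, we shrink its interpretation to $\emptyset$.

An orphan $j$ is currently read as $\emptyset$. For a suitable $b_j$, its formula stays false when $j$ is read as $D\setminus\{b_j\}$. This follows by induction on the formula. At the atom, take the value of its argument. At $\forall$, fix a falsifying value. At $\vee$, use the induction hypothesis. At $\wedge$, do the same unless the other conjunct is false, in which case any $b_j$ works. Treating the orphans one at a time gives the required position. ∎

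### 3.3 From certificates to proofs

**Lemma 3.5.** *A closed initialized certificate of width at most $m$ can be turned into an $(r+1)m$-ary theory-cut proof of the goal.*

*Proof.* For $B\subseteq H_v$, let $I_{v,B}(\vec x)$ define the positions at $v$ whose $\mathsf{err}$ entries are exactly those in $B$. Its variables are $(x_h)_{h\notin B}$. Consider the sequents

$$\Sigma_{v,B}:\qquad I_{v,B}(\vec x)\;\vdash\;\big((\nu S)(x_h)\big)_{h\notin B}.$$

Working upwards from $\Sigma_{v,B}$, duplicate every atom by contraction, unfold one copy, and decompose the result by the right rules. This leaves one sequent for each set $E\subseteq H_v\setminus B$. For $h\in E$, it has $\alpha(x_h)$ on the right. For each other $h\notin B$, it has $\tau(x_h,\vec y_h)$ on the left and the atoms $(\nu S)(y_{h,i})$ on the right.

A valuation falsifying the theory part of this sequent describes a position and replies, where the heads in $E$ are answered by $\mathsf{err}$. Let $e:v\to w$ unfold no head in $B$. The tuple that $e$ produces consists of $\mathsf{err}$ on some set $B_e$ and of variables $\vec z_e$ elsewhere. Both depend only on $e$, $B$ and $E$.

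Cut with $\bigvee_e I_{w,B_e}(\vec z_e)$. By the step condition, the left premise is an axiom. Split the right premise by ($\vee$-L), and reach each $\Sigma_{w,B_e}$ by structural rules and (Subst). The goal is derived from $\Sigma_{v_0,\emptyset}$ by a cut, structural rules and (Subst). Linking repeated sequents $\Sigma_{v,B}$ gives a pre-proof with at most $(r+1)m$ occurrences per sequent.

An infinite path of the pre-proof follows an infinite path of the scheme. An infinitely progressing trace of the latter never meets the sets $B$, since descendants of their heads stay in those sets and are never unfolded. It is therefore an infinitely progressing trace of the pre-proof. ∎

Ordinary model-checking is exactly the unary case.

**Proposition 3.6.** *A system of degree 1 has a unary theory-cut proof if and only if it has a definable invariant.*

*Proof.* Given an invariant $X$, derive $X(x)\vdash(\nu S)(x)$ by unfolding, cutting with $X(y)$, and linking back. One more cut gives the goal.

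Conversely, take the certificate of Lemma 3.4(1), and let $X$ be the set of all entries of its positions. By Lemma 3.3, every position has exactly one entry, and $\iota\subseteq X\subseteq\alpha$. Suppose $a\in X$ and $\tau(a,c)$. Apply the step condition repeatedly with the reply $c$. By validity, the head is eventually advanced, so $c\in X$. ∎

## 4 Eliminating the Global Trace Condition

There are infinitely many valid schemes of width $k$. We now construct a single scheme that can replace all the closed ones.

### 4.1 A universal scheme

Fix $r$ and $k\ge1$, and write $[k]=\{1,\dots,k\}$. A *letter* is a total function $[k]\to[k]\times\{0,\dots,r\}$. Let $L$ be the set of infinite words of letters that have a tail with an infinitely progressing trace.

A nondeterministic Büchi automaton with $2k+1$ states recognizes $L$. It waits in its initial state, then follows a guessed trace, remembering the current head and whether it was just advanced. We use the following result.

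> **Determinization** (Piterman [19, Theorem 3.10]). Every nondeterministic Büchi automaton with $n$ states is equivalent to a deterministic parity automaton with at most $2n^nn!$ states and priorities in $\{0,\dots,2n-1\}$. A run is accepting when the least priority it visits infinitely often is even.

Let $\mathcal A$ be the resulting automaton for $L$, restricted to the states reachable from its initial state $s_0$. Membership in $L$ does not depend on finite prefixes, so $\mathcal A$ accepts exactly $L$ from every state. Its odd priorities lie in $O=\{1,3,\dots,4k+1\}$.

We must prevent an odd priority from being the least one that recurs. For this we use additional heads, called *clocks*.

**Principle 1.** *Keep one clock for each odd priority. Unfold it whenever that priority occurs, and reload it whenever a smaller priority occurs.*

The scheme $\mathcal U_k$ has the states of $\mathcal A$ as nodes. Each node has $k$ heads called *workers*, and one clock for each $o\in O$. Suppose that $\mathcal A$ moves from $s$ to $s'$ on a letter $\ell$, and that $s'$ has priority $\pi$. For every $g\in[k]$ and $i\in[r]$, there is an edge $s\to s'$ on which:

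- the workers follow $\ell$;
- each clock $o<\pi$ is an unadvanced child of itself;
- clock $\pi$, if $\pi$ is odd, is an advanced child of itself with $m_e=i$;
- each clock $o>\pi$ is an unadvanced child of worker $g$.

This scheme is closed, has width $3k+1$, and depends only on $k$ and $r$.

**Lemma 4.1.** *$\mathcal U_k$ is valid.*

*Proof.* Let $\pi$ be the least priority occurring infinitely often on an infinite path. If $\pi$ is even, the letters spell a word of $L$, so the workers carry an infinitely progressing trace. If $\pi$ is odd, clock $\pi$ is eventually never reloaded, and it is advanced infinitely often. ∎

**Theorem 4.2 (Universality).** *If $P$ has a closed initialized certificate of width at most $k$, then it has a certificate with scheme $\mathcal U_k$ that is initialized at $s_0$.*

*Proof.* Delete the empty nodes of the given certificate. By Lemma 3.3, every remaining node has a head. Pad each node to $k$ heads with copies of one head, giving each copy the same value and incoming links as the original and no children. Every edge now carries a letter.

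Form the product of this scheme with $\mathcal A$. Give an edge $(v,s)\to(w,s')$ the priority of $s'$. Every infinite path of the product spells a word of $L$, so no cycle has an odd least priority.

For $o\in O$, consider the finite paths from $(v,s)$ that use only priorities $\ge o$. Let $n_o(v,s)$ be the largest number of edges of priority $o$ on such a path. This number is finite: two of these edges with the same source would give a cycle of least priority $o$. For an edge $(v,s)\to(w,s')$ of priority $\pi$, we have

$$n_o(w,s')\le n_o(v,s)\ \text{ if }o<\pi,\qquad n_o(w,s')<n_o(v,s)\ \text{ if }o=\pi. \tag{2}$$

Write $a$ for the values of the workers and $z$ for those of the clocks. Define

$$I'_s=\bigcup_v\big\{(a,z)\;\big|\;a\in I_v\text{ and }z_o\notin U_{n_o(v,s)}\text{ for all }o\in O\big\}.$$

This is a finite union of definable sets.

To check the step condition, take $(a,z)\in I'_s$ with witness $v$, together with replies. The given certificate supplies an edge $v\to w$ and new values $b\in I_w$ for the workers. Let its letter lead $\mathcal A$ from $s$ to a state $s'$ of priority $\pi$. We choose $g$ and $i$ so that the new tuple belongs to $I'_{s'}$ with witness $w$.

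- A clock $o<\pi$ is unchanged. By (2), it lies outside $U_{n_o(w,s')}$.
- Suppose that $\pi$ is odd, and put $n=n_\pi(v,s)\ge1$. Since $z_\pi\notin U_n$, it is not $\mathsf{err}$, and its reply has a component outside $U_{n-1}$. Choose $i$ to select that component, and apply (2).
- By Lemma 3.3, some $a_g$ is safe and so lies outside every $U_n$. Reload the clocks $o>\pi$ from worker $g$.

Finally, every initial state $a$ is safe, by Lemma 3.3 applied at $v_0$. Hence $(a,\dots,a)\in I'_{s_0}$. ∎

### 4.2 Proof search as CHC solving

Once the scheme is fixed, only the sets of positions are unknown. The step condition has a disjunction over edges in its conclusion, so it is not Horn. Its contrapositive, however, is Horn in the complements of those sets. We borrow this device from Itzhaky, Shoham and Vizel [13].

The CHC system $\mathcal H_k(P)$ has an unknown predicate $W_s$ on $V^{3k+1}$ for each node $s$ of $\mathcal U_k$. For a set $B$ of heads, let the theory formula $\mathit{Rep}_B(a,c)$ say that $a_h=\mathsf{err}$ exactly for $h\in B$, and that $c_h$ is a reply to $a_h$ for each $h\notin B$. Write $e(a,c)$ for the tuple $(c_{p_e(j),m_e(j)})_j$, where $c_{h,0}=a_h$.

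For every $s$ and $B$, the system contains the clause

$$\mathit{Rep}_B(a,c)\;\wedge\bigwedge_{\substack{e:s\to s'\\ e\text{ unfolds no head in }B}}W_{s'}\big(e(a,c)\big)\;\Rightarrow\;W_s(a).$$

It also contains the query

$$\iota(x)\wedge W_{s_0}(x,\dots,x)\Rightarrow\bot.$$

**Theorem 4.3.** *Let $P$ be a system of degree $r$, and let $k\ge1$.*

1. *$\mathcal H_k(P)$ has a solution if and only if $P$ is safe.*
2. *If the goal of $P$ has a $k$-ary theory-cut proof, then $\mathcal H_k(P)$ has a definable solution.*
3. *Every definable solution of $\mathcal H_k(P)$ can be turned into an $(r+1)(3k+1)$-ary theory-cut proof of the goal.*

*Proof.* By contraposition, $(W_s)_s$ is a solution exactly when the complements $I_s=V^{3k+1}\setminus W_s$ satisfy the step condition on $\mathcal U_k$ and are initialized at $s_0$. Thus (2) follows from Lemma 3.4(1) and Theorem 4.2, and (3) follows from Lemmas 4.1 and 3.5.

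For (1), a solution implies safety by Lemmas 4.1 and 3.3. Conversely, let $P$ be safe. Take the scheme with one node, one head, and an advancing loop for each $i\in[r]$, and let its set of positions be $\nu S$. Apart from definability, this is a closed initialized certificate. The proof of Theorem 4.2 uses the definability of $I_v$ only to obtain that of $I'_s$, so it yields a solution. ∎

*Remark 1.* For fixed $r$, the size of $\mathcal H_k(P)$ is $2^{O(k\log k)}\cdot|P|$. The clauses are non-linear even when $r=1$, so they call for a solver such as Spacer [15, 23]. A refutation by the solver shows that $P$ is unsafe. A definable solution supplies all the cut formulas of a proof, and no trace condition remains to be checked. The theorem does not assert that any particular solver terminates.

## 5 Arbitrary Cuts and Restarts

Theorem 4.3 leaves out cuts that mention $\nu S$. We now show that they add no power once the system can restart.

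Let $P^{\circlearrowleft}$ be obtained from $P$ by replacing $\tau$ with

$$\tau^{\circlearrowleft}(x,\vec y)\;:=\;\tau(x,\vec y)\vee\big(\iota(y_1)\wedge y_1=\dots=y_r\big).$$

We call the added replies *restarts*. The system $P^{\circlearrowleft}$ is total and has the same invariants as $P$. In particular, it is safe exactly when $P$ is.

**Lemma 5.1.** *If $P$ has a closed initialized certificate of width at most $k$, then so does $P^{\circlearrowleft}$.*

*Proof.* For every node $v$ and head $h\in H_v$, add an edge from $v$ to $v_0$ on which all heads are advanced children of $h$, with $m_e=1$. If the reply to some head is a restart, the corresponding new edge meets the step condition. Otherwise, all replies are replies in $P$, and an old edge does.

An infinite path with finitely many new edges has a tail in the old scheme. On any other infinite path, let $h_1,h_2,\dots$ be the heads unfolded by the successive new edges. Since the scheme is closed, $h_{i+1}$ descends from a head at the end of the $i$-th new edge. That head is an advanced child of $h_i$. So the $h_i$ lie on one infinitely progressing trace. ∎

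In the other direction, restarts let us remove orphans. We keep one spare head at an initial state, and make each orphan restart the first time it is unfolded.

**Lemma 5.2.** *If $P^{\circlearrowleft}$ has a nonempty certificate of width at most $k$, then $P$ has a closed initialized certificate of width at most $k+1$.*

*Proof.* The new nodes are the pairs $(v,T)$ with $T\subseteq H_v$, and their heads are $H_v\cup\{*\}$. A tuple $b$ is a position at $(v,T)$ if:

- $b_*$ is an initial state;
- $b_h=b_*$ for all $h\in T$;
- $b$ agrees on $H_v\setminus T$ with some $a\in I_v$.

For an old edge $e:v\to w$, let $T'$ consist of its orphans and the unadvanced children of heads in $T$. Add an edge $(v,T)\to(w,T')$. On this edge, children of heads in $H_v\setminus T$ are treated as on $e$. Every other head, including $*$, is an unadvanced child of $*$. The new scheme is closed.

For the step condition, take a position $b$, replies in $P$, and a witness $a$. Keep the replies for the heads in $H_v\setminus T$. Answer each $a_h\ne\mathsf{err}$ with $h\in T$ by the restart $(b_*,\dots,b_*)$. The old certificate supplies an edge $e$ and a position $a'$.

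The corresponding new edge produces a tuple equal to $b_*$ on $T'\cup\{*\}$. This tuple agrees with $a'$ on the children of $H_v\setminus T$. It also agrees with $a'$ on the advanced children of $T$, where both equal $b_*$. Hence it is a position at $(w,T')$.

For validity, take an infinitely progressing trace on the underlying old path. An advanced head is never in $T'$, and neither is a child of a head outside $T$. So after its first progress, this trace is also a trace of the new scheme.

Finally, the new certificate is initialized at $(v,H_v)$ for any nonempty node $v$. ∎

**Theorem 5.3.** *For every system $P$, the following are equivalent.*

1. *The goal of $P$ has a theory-cut proof.*
2. *The goal of $P^{\circlearrowleft}$ has a cyclic proof with arbitrary cuts.*
3. *$\mathcal H_k(P)$ has a definable solution for some $k$.*

*A proof of width at most $k$ in (2) gives an $(r+1)(k+1)$-ary proof in (1) and a definable solution of $\mathcal H_{k+1}(P)$.*

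*Proof.* Theorem 4.3 gives the equivalence of (1) and (3). Lemmas 3.4(1), 5.1 and 3.5 show that (1) implies (2). Given (2), Lemmas 3.4(2) and 5.2 produce a closed initialized certificate for $P$ of width at most $k+1$. Apply Lemma 3.5 and Theorem 4.2 to it. ∎

If $P$ can already restart from every state, then $P$ and $P^{\circlearrowleft}$ have the same replies. The same argument then reduces arbitrary cuts to theory cuts for the goal of $P$ itself.

Restarts affect explicit coinduction more severely.

**Proposition 5.4.** *The goal of $P^{\circlearrowleft}$ has a proof by coinduction if and only if $P$ has a definable invariant.*

*Proof.* Given a definable invariant, one instance of Park's scheme proves the goal.

Suppose there is none, and interpret $\nu S$ as $\emptyset$. This is a fixed point because $P^{\circlearrowleft}$ is total. Every formula $F$ now defines a definable set $X$. If $X$ were a nonempty post-fixed point, it would contain $\iota$ by the restarts, and would be an invariant of $P$. So every instance of Park's scheme is true under this interpretation, whereas the goal is false. ∎

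## 6 The Width Hierarchy

This section shows that no fixed $k$ suffices. All its systems have degree 1.

Replies now form a directed graph on $V$, and a vertex is unsafe exactly when it can reach $\mathsf{err}$. The step condition mentions only this graph. We may therefore speak of certificates for any definable graph with a distinguished vertex $\mathsf{err}$.

### 6.1 The programs

A *loop* consists of a definable set $E$, a definable function $f:E\to E$, and disjoint definable sets $Y,N\subseteq E$. It stands for the program

$$\textbf{while }x\notin Y\cup N\textbf{ do }x:=f(x).$$

Let $Y^*$ and $N^*$ be the sets of inputs on which it stops in $Y$ and in $N$, respectively. The loop is *inseparable* if no definable set contains $Y^*$ and is disjoint from $N^*$.

**Example 6.1.** Over the integers, take $E=\mathbb Z^3$ and $f(a,n,y)=(a,n-1,y-a)$. Let $Y$ be $n\le0\wedge y=0$, and let $N$ be $n\le0\wedge y\ne0$. Then $Y^*$ is defined by $y=a\cdot\max(n,0)$, and $N^*$ is its complement. This loop is inseparable in every expansion of $(\mathbb Z,+,<)$ that does not define multiplication.

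Over the reals, take $f(x)=x-2$, $Y=(-\infty,1)$ and $N=[1,2)$. A separator would contain the even natural numbers and omit the odd ones. So this loop is inseparable in every o-minimal expansion of $(\mathbb R,+,<)$, including linear real arithmetic and the real field.

Fix a loop. The program $Q$ runs it twice on the same input, as in the introduction. Its states are the triples $(i,u,x)\in\{1,2\}\times E\times E$, and its initial states are those of the form $(1,u,u)$. Its steps are

$$(i,u,x)\rightsquigarrow(i,u,f(x))\ \text{ if }x\notin Y\cup N,\qquad\quad(1,u,x)\rightsquigarrow(2,u,u)\ \text{ if }x\in Y.$$

The *bad* states are $(2,u,x)$ with $x\in N$.

The system $P_k$ nests $k$ independent runs of $Q$. Its states are stacks $q_1\cdots q_j$ of $Q$-states, with $0\le j\le k$. It starts from the empty stack $\epsilon$. A transition does one of three things:

- it *pushes* an initial state of $Q$, if $j<k$;
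- it *pops* the top state, if $j>0$;
- it applies a *step* of $Q$ to the top state, if $j>0$.

The assertion says that the top state, if there is one, is not bad. Stacks are coded by tuples of fixed length, so $P_k$ is an ordinary nondeterministic while program. Tuples that code no stack satisfy the assertion and have a single transition, to $\epsilon$. For $k\ge1$, the system $P_k$ is total.

### 6.2 A proof with $k+1$ atoms

**Lemma 6.2.** *The goal of $P_k$ has a $(k+1)$-ary theory-cut proof. For the integer loop of Example 6.1, the system and all cut formulas are quantifier-free and linear.*

*Proof.* Let $K$ consist of the following pairs of $Q$-states:

$$\begin{array}{ll}
\big((1,u,x),\,(1,u,u)\big); & \\
\big((2,u,x),\,(1,u,x)\big) & \text{with }x\notin N;\\
\big((1,u,x),\,(2,u,x)\big) & \text{with }x\in N;\\
\big((1,u,x),\,(2,u,f(x))\big) & \text{with }x\notin Y\cup N.
\end{array}$$

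For all $u$ and $x$, the states $(1,u,x)$ and $(2,u,x)$ are related by $K$ in one of the two orders. Inspecting the four forms then gives:

- $K(q,q)$ holds for every initial $q$.
- If $K(q,q')$ holds, then $q$ is not bad, and every step $q\rightsquigarrow q^+$ satisfies $K(q^+,q')$ or $K(q',q^+)$.

For $0\le j\le k$, let $\Phi_j(x_0,\dots,x_j)$ say that $x_0$ is a stack $q_1\cdots q_j$ and that, for $1\le i\le j$, the stack $x_i$ has the form $q_1\cdots q_{i-1}q_i'$ with $K(q_i,q_i')$. The $q_i$ and $q_i'$ are components of the arguments, so they need no quantifiers. We derive the sequents

$$\Phi_j(x_0,\dots,x_j)\;\vdash\;(\nu S)(x_0),\dots,(\nu S)(x_j).$$

The case $j=0$ is the goal.

In each *round*, unfold $(\nu S)(x_0)$. The branch for $\alpha(x_0)$ is an axiom. In the other branch, the atom becomes $(\nu S)(y)$ and we may assume $\tau(x_0,y)$. By the properties of $K$, one of the following holds:

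$$\begin{array}{ll}
\Phi_{j+1}(y,x_1,\dots,x_j,y) & \text{after a push};\\
\Phi_{j-1}(y,x_1,\dots,x_{j-1}) & \text{after a pop};\\
\Phi_j(y,x_1,\dots,x_j)\ \text{ or }\ \Phi_j(x_j,x_1,\dots,x_{j-1},y) & \text{after a step}.
\end{array}$$

Cut with the disjunction of the cases possible at height $j$. Close each case by structural rules, (Subst) and a link. No sequent has more than $k+1$ occurrences of $\nu S$.

On an infinite path, call round $t'$ a child of round $t$ if $t'$ unfolds a copy of the atom created in $t$. Every round except the first has a parent. An atom is duplicated only once, immediately after a push, so every round has at most two children. By König's lemma there is an infinite chain of rounds, which gives an infinitely progressing trace. ∎

### 6.3 Projecting a certificate

For the lower bound, we restrict the replies given to some heads and then hide those heads.

Let $G$ be a definable graph on $V$, and let $G'$ be a definable subgraph on a set $Z\ni\mathsf{err}$. Suppose we have:

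- definable sets $R_0=Z,R_1,\dots,R_d$ such that, for $i\ge1$, every vertex of $R_i\setminus\{\mathsf{err}\}$ has a successor in $R_{i-1}$;
- a set $\Lambda\subseteq\{0,\dots,d\}$ with $\bigcup_{i\in\Lambda}R_i=V$.

The *projection* of a certificate for $G$ has a node $(v,\lambda)$ for each labelling $\lambda:H_v\to\{0,\dots,d\}$. Its heads are those labelled $0$. Its positions are the restrictions to these heads of the tuples $a\in I_v$ with $a_h\in R_{\lambda(h)}$ for all $h$.

An edge $e:v\to w$ gives an edge $(v,\lambda)\to(w,\lambda')$ whenever:

- every orphan of $e$ has a label in $\Lambda$;
- every unadvanced child has the label of its parent;
- every advanced child has label $\max(i-1,0)$, where $i$ is its parent's label and $R_i\ne\{\mathsf{err}\}$.

The new edge retains the links of $e$ between heads labelled $0$. Any other head labelled $0$ becomes an orphan.

**Lemma 6.3.** *The projection is a certificate for $G'$.*

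*Proof.* Its sets of positions are definable. Take a position at $(v,\lambda)$ and replies in $G'$. Extend the position to a tuple $a\in I_v$ that respects $\lambda$. Answer each entry $a_h\ne\mathsf{err}$ of label $i\ge1$ by a successor in $R_{i-1}$.

The original certificate supplies an edge $e$ and a position $b$. The edge unfolds no head whose label $i$ has $R_i=\{\mathsf{err}\}$. Give each orphan $j$ a label $i\in\Lambda$ with $b_j\in R_i$, and label the other heads as prescribed. Then $b$ respects these labels, which proves the step condition.

For validity, take an infinitely progressing trace on the underlying path. Its labels never increase, and a positive label drops whenever the trace progresses. So the labels are eventually $0$, and from then on it is a trace of the projection. ∎

We use the projection in two ways.

**Lemma 6.4.** *Suppose that every vertex of $G$ has a path of length at most $d$ to $Z$. If $G$ has a nonempty certificate in which each position has at most $m$ entries in $Z$, then $G'$ has a nonempty certificate of width at most $m$.*

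*Proof.* Let $R_i$ consist of the vertices at distance exactly $i$ from $Z$, and let $\Lambda=\{0,\dots,d\}$. Every position respects some labelling, so the projection is nonempty. Its nodes with more than $m$ heads are empty and can be deleted. ∎

Lemma 3.3 does not apply to certificates with orphans. The next lemma recovers its conclusion when the width is minimal.

**Lemma 6.5.** *Let $k\ge1$. Suppose that $G$ has a nonempty certificate of width at most $k$, but none of width at most $k-1$. Then $G$ has a nonempty certificate of width at most $k$ in which every position has a safe entry.*

*Proof.* Take a nonempty certificate of width at most $k$ and delete its empty nodes. Call a finite path of positive length *fatal* if no trace runs from its first node to its last.

If a fatal path started at every node, concatenating such paths would give an infinite path with no infinite trace. So there is a node at which none starts. Restrict the certificate to the nodes reachable from it. A path with a fatal suffix is fatal, so the resulting nonempty certificate $C$ has no fatal path.

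Suppose that some position $a\in I_v$ of $C$ has only unsafe entries. Let $d$ exceed all their distances to $\mathsf{err}$. Form the projection with $G'=G$, $R_0=V$ and $\Lambda=\{0\}$. For $0\le i<d$, let $R_{i+1}$ consist of the vertices at distance exactly $i$ from $\mathsf{err}$.

Let $\lambda(h)$ be one plus the distance of $a_h$ to $\mathsf{err}$. The node $(v,\lambda)$ has no heads, and the empty tuple is a position there.

Since $R_1=\{\mathsf{err}\}$, no edge of the projection unfolds a head labelled $1$. Hence children of positively labelled heads are positively labelled. Now consider any path of positive length from $(v,\lambda)$. Its underlying path is not fatal, so some head at its last node has a positive label. At most $k-1$ heads there have label $0$.

The part of the projection reachable from $(v,\lambda)$ is therefore a nonempty certificate for $G$ of width at most $k-1$. This is a contradiction. ∎

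### 6.4 The lower bound

Let $G_k$ be the graph of replies of $P_k$, restricted to the stacks and $\mathsf{err}$.

The idea is that the inner $k-1$ levels already require $k$ heads. A certificate with only $k$ heads must therefore put all of them above the same bottom state. It then knows that this state is safe without comparing it to another one, and this knowledge defines a separator.

**Lemma 6.6.** *If the loop is inseparable, then for every $k\ge0$, the graph $G_k$ has no nonempty certificate of width at most $k$.*

*Proof.* We use induction on $k$. In a nonempty certificate of width $0$, the step condition gives an infinite path with no traces, contradicting validity.

Let $k\ge1$. For a state $q$ of $Q$, let $Z_q$ consist of $\mathsf{err}$ and the stacks with bottom element $q$. The map $w\mapsto qw$, fixing $\mathsf{err}$, is a definable isomorphism from $G_{k-1}$ to a subgraph of $G_k$ on $Z_q$.

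Suppose that $q$ is reachable in $Q$. Then every stack has a path of uniformly bounded length to $Z_q$: pop everything, push a suitable initial state, and follow a fixed run to $q$. Lemma 6.4 and the induction hypothesis give:

> (∗) For every reachable $q$, every nonempty certificate for $G_k$ has a position with at least $k$ entries in $Z_q$.

Inseparability implies $E\ne\emptyset$, so a reachable $q$ exists. Thus $G_k$ has no nonempty certificate of width at most $k-1$.

Suppose that it has one of width at most $k$. By Lemma 6.5, we may assume that each of its positions has a safe entry. Define

$$J=\big\{u\in E\;\big|\;\text{some position has all its entries in }Z_{(2,u,u)}\big\}.$$

There are finitely many nodes, so $J$ is definable.

If $u\in Y^*$, then $(2,u,u)$ is reachable in $Q$. By (∗) and the bound on the width, $u\in J$.

If $u\in N^*$, then $Q$ reaches a bad state from $(2,u,u)$. Every stack in $Z_{(2,u,u)}$ can pop down to this state, so every vertex of $Z_{(2,u,u)}$ is unsafe. Hence $u\notin J$.

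So $J$ separates $Y^*$ from $N^*$, a contradiction. ∎

**Theorem 6.7 (Width hierarchy).** *Suppose that $\mathfrak M$ has an inseparable loop, and let $k\ge1$. The goal of $P_k$ has a $(k+1)$-ary theory-cut proof. It has no cyclic proof of width at most $k$, even with arbitrary cuts and with Park's scheme as additional axioms.*

*If $\mathfrak M$ expands $(\mathbb Z,+,<)$, the lower bound also allows induction over the natural numbers for all formulas, including those that mention $\nu S$.*

*Proof.* The upper bound is Lemma 6.2.

In the full graph of replies of $P_k$, every vertex is within one step of $G_k$. By Lemmas 6.4 and 6.6, $P_k$ therefore has no nonempty certificate of width at most $k$. Since $P_k$ is total, Lemma 3.4(2) gives the lower bound, provided that the additional axioms are true when $\nu S$ is interpreted as $\emptyset$.

A nonempty definable set $X\subseteq\delta[X]$ would be a certificate with one node, one head and one advancing loop. No such set exists, so every instance of Park's scheme is true. Induction over the standard natural numbers is true under every interpretation of $\nu S$. ∎

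### 6.5 Application: Presburger arithmetic and its expansions

**Corollary 6.8.** *Let $\mathfrak M$ expand $(\mathbb Z,+,<)$.*

1. *If multiplication is definable in $\mathfrak M$, every safe system of degree 1 has a unary theory-cut proof.*
2. *Otherwise, for every $k\ge1$, there is a quantifier-free linear system $P_k$ of degree 1 whose goal has a $(k+1)$-ary theory-cut proof but no cyclic proof of width at most $k$. The system $\mathcal H_j(P_k)$ has a definable solution when $j\ge k+1$, and none when $3j+1\le k$.*

*Proof.* With multiplication, Gödel's coding of finite sequences makes the set of reachable states definable. For a safe system, this set is an invariant, so Proposition 3.6 gives (1).

For (2), apply Theorem 6.7 to the integer loop of Example 6.1. Theorem 4.3 gives the solutions for $j\ge k+1$. A definable solution of $\mathcal H_j(P_k)$ gives a nonempty certificate of width $3j+1$, and the proof of Theorem 6.7 excludes this when $3j+1\le k$. ∎

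In particular, the number of heads in the universal scheme is optimal up to a constant factor.

**Corollary 6.9.** *Over $(\mathbb Z,+,<)$, the goal of $P_1$ has a binary cyclic proof with quantifier-free linear cuts. It has no proof by coinduction, even using all true sentences of Presburger arithmetic and induction over the natural numbers for all formulas.*

*Proof.* Multiplication is not definable in Presburger arithmetic, and a derivation without links has width $0$. Apply Lemma 6.2 and Theorem 6.7. ∎

*Remark 2.* To state this in the systems of Brotherston and Simpson [7], replace $\nu S$ by the negation of the inductive predicate $U$ given by the first two clauses of (1). Treat $\neg\alpha$ and $\tau$ as ordinary predicate symbols with their Presburger definitions. Unfolding becomes the case rule of $\mathrm{CLKID}^\omega$, and Park's scheme becomes the induction rule of $\mathrm{LKID}$. The interpretation $\nu S=\emptyset$ becomes a Henkin countermodel on the standard integers, in which $U$ holds everywhere.

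## 7 Related work

### 7.1 Cyclic and inductive proof systems

*Relative strength.* Brotherston and Simpson [7] conjectured that cyclic proofs and explicit induction are equivalent. Simpson [21] and Berardi and Tatsuta [2] proved this in the presence of Peano arithmetic. Berardi and Tatsuta [3] refuted it in a language with successor and an uninterpreted predicate. Their statement becomes provable by induction once an order and the axiom that zero is not a successor are added [3, Theorem 3.7].

Our use of a nonstandard interpretation of the fixed point follows their Henkin-model method. To the best of our knowledge, no separation over Presburger arithmetic has been published. Das [8] grades cyclic arithmetic by quantifier complexity, whereas our lower bound leaves quantifiers unrestricted and counts traces. Hetzl and Vierling [12] prove unprovability results over linear arithmetic for clause set cycles, a more restricted formalism.

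*Cuts and trace conditions.* Cuts cannot in general be eliminated from cyclic proofs [18]. Theorem 5.3 identifies a class of goals for which theory cuts suffice.

Leigh and Wehr [16] and Grotenhuis and Otten [11] use Safra-style annotations to make the trace condition local. The annotated graph still depends on the given proof, whereas $\mathcal U_k$ depends only on $k$ and $r$. The numbers $n_o$ in Theorem 4.2 are essentially Jurdziński's progress measures [14], and replacing parity by bounded counters is due to Bernet, Janin and Walukiewicz [5]. Our addition is to realize the counters by fixed-point atoms, which removes their bounds from the reduction.

### 7.2 Software model checking

*Relational reasoning.* Comparing several executions is the idea of self-composition [1]. A good alignment can greatly simplify the required assertions [9, 20]. Unno, Torii and Sakamoto [24] use inductive proofs to relate several CHC atoms, and Mordvinov and Fedyukovich [17] infer relational invariants for non-linear CHCs.

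The closest work to Section 4 is that of Itzhaky, Shoham and Vizel [13], who encode the joint search for an alignment and an invariant as CHCs. They consider a fixed collection of executions. A cyclic proof may duplicate and discard executions inside its cycles, which is why our reduction must deal with the global trace condition.

*Limits of invariants.* That intermediate assertions can be inexpressible is classical [4, 25], and the program $Q$ is an example of this kind. Frenkel et al. [10] simplify safety proofs by forward-backward reasoning and prophecy, and convert the resulting proofs back into single invariants. Theorem 6.7 shows that, over a structure with an inseparable loop, cyclic proofs admit no such conversion, nor one to any fixed width.

## 8 Conclusion and Future Work

For theory cuts, the connection found by Tsukada and Unno works in both directions. Invariant search is the first level of cyclic-proof search, and each higher level is covered by one CHC problem, with a linear overhead in the number of atoms. For systems that can restart, these problems also cover arbitrary cuts. Over linear arithmetic, every level proves more programs safe than the one before.

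We have not evaluated the reduction experimentally. Its clauses grow exponentially with $k$, so an implementation would probably generate the edges of $\mathcal U_k$ on demand.

Two theoretical questions remain. The first is whether a comparable reduction can find cuts that mention $\nu S$ for systems without restarts. The second is whether the hierarchy stays strict for deterministic programs, or for a fixed number of program variables.
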